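# Incremental Learning for In-Context Associative Recall from a Closed-Form Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre and Flammarion showed that a simplified two-layer transformer learns an associative recall task one head at a time. They obtained exact dynamics for the first jump, a conservation law linking the two layers, and an ordering of all the jumps when the initialization scales are well separated. We give short, self-contained proofs of these results in their full generality. The idea is to average before differentiating. The population loss is an affine function of one number, the attention paid to the correct key, and the reciprocal of this number is an explicit sum over permutations. The first jump can be read off from this sum, and a single term of it gives a lower bound on the speed of each later jump. A short further argument removes the separation hypothesis and gives every jump time in the limit of vanishing initialization.

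## 1 Introduction

Transformers often learn to use their context suddenly. The loss stays flat for a long time and then drops as a circuit such as an induction head forms [Olsson et al., 2022]. Varre and Flammarion [2026], henceforth [VF], found a recall task on which this process can be followed analytically while both attention layers are trained. Their main theorem (Theorem 3.1) describes the first drop exactly. Their second theorem (Theorem 3.3) orders all the drops in a model with two parameters per head.

The proofs in [VF] differentiate the loss of a single prompt through both softmax layers. The result is a family of covariances, whose expectations are then computed case by case. The ordering theorem also uses tangent comparison functions, a second growth phase controlled by an exponential integral, and an induction in which the learned heads approximately restrict the set of candidate keys.

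In this paper we take the expectation first. A wrong key carries the right response only by chance, so

$$\text{population loss}=\text{constant}\times(1-\text{attention on the correct key}).$$

This attention depends on neither the responses nor the query. No randomness is left when we differentiate, and none of the steps listed above is needed.

**Contributions.** We (i) compute the population loss in closed form (Lemma 2.1); (ii) deduce Theorem 3.1, Proposition 3.2 and Theorem 3.3 of [VF], keeping their numbering; and (iii) show that any distinct positive initialization scales order the jumps, and compute the limiting jump times (Theorem 3.4). The whole proof of the main theorem is in Appendices A.1 and A.2. We use only calculus and uniqueness of solutions to smooth ODEs.

### 1.1 Related works

**The original analysis.** The model, the statements in (ii) and the conserved quantity are due to [VF], and we know of no proofs other than theirs. We also keep several of their ideas. They explain the directional bias by symmetry, and they use the chance-agreement probability inside their covariance calculations. They obtain the conservation law by cancelling a common factor, and deduce from it a quadratic growth rate near the saddle. Their sketch of Theorem 3.3 proposes exchanging a head's offset with the one offset that has no head. Our contribution is the formula for the loss itself, which turns these observations into complete short arguments.

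**Induction heads and reduced models.** Nguyen and Reddy [2024] average over labels to obtain an approximate loss in two attention parameters for a one-layer model, and then differentiate it. We use the same order of operations, and here the result is exact. Musat et al. [2025, 2026] use symmetries of the data to confine training to low-dimensional subspaces. Varre et al. [2026] study how gradient flow sharpens a softmax that is trained together with a value matrix.

**Conservation laws and jump times.** Boix-Adsera et al. [2023] use a conservation law to halve the number of variables in an incremental learning problem. Marcotte et al. [2025] study such laws for attention layers. Pesme and Flammarion [2023] compute limiting jump times for diagonal linear networks. In the framework of Kunin et al. [2025], a neuron activates when an accumulated signal reaches a threshold. Our proof of Theorem 3.4 follows that principle.

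## 2 Problem Setting

**Notation.** We write $\sigma$ for the softmax, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $S_n$ for the permutations of $\{1,\dots,n\}$. There are $k\ge2$ heads, and $n=k+1$. Define

$$\rho(\alpha)=\frac{e^\alpha-1}{e^\alpha+n-1},\qquad F(\alpha)=\frac2n(\sinh\alpha-\alpha)+e^{-\alpha}+\alpha-1 .$$

Then $F(0)=0$, and differentiation gives

$$\rho'(\alpha)=\frac{ne^\alpha}{(e^\alpha+n-1)^2},\qquad F'(\alpha)=\frac{(e^\alpha-1)(e^\alpha+n-1)}{ne^\alpha}=\frac{\rho(\alpha)}{\rho'(\alpha)} .\tag{1}$$

### 2.1 In-context associative recall task

A *key* $x$ is one of the $n!$ orderings of $n$ distinct symbols, and $x[i]$ is its $i$-th symbol from the right. Let $\mathcal R$ be a finite set of at least two responses, and put $\lambda=1-1/|\mathcal R|$. Each key receives an independent uniform response $\phi(x)\in\mathcal R$. A prompt lists every key followed by its response, and ends with an independent uniform key $q$. The target is $\phi(q)$.

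### 2.2 The simplified model

The parameters are $\theta=(\mathbf w^1,\dots,\mathbf w^k,\beta)$, with $\mathbf w^h\in\mathbb R^n$ and $\beta\in\mathbb R^k$. Assumptions A0–A4 of [VF] give the following model.

**First layer (A0).** At the response following key $x$, head $h$ attends to the preceding $n$ tokens and outputs $\mathbf R^h_x=\sum_{i=1}^n\sigma(\mathbf w^h)_i\,e_{x[i]}$.

**Second layer (A1, A2).** That response receives the score

$$\tilde s_x=\sum_{h=1}^k\beta_h^2\,\big\langle e_{q[h]},\,\tilde{\mathrm I}\,\mathbf R^h_x\big\rangle ,\tag{2}$$

where $\tilde{\mathrm I}$ equals $\kappa\mathrm I-\gamma\mathbf 1\mathbf 1^\top$ on the symbol coordinates and is zero elsewhere. Assumption A2 is the use of the exact vectors $e_{q[h]}$. Without it, $e_{q[h]}$ is replaced for $h\ge2$ by the output of head $h-1$ at the last token. The vector $e_{q[1]}$ comes from the skip connection and is unchanged.

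We allow any $\kappa>0$. This covers both normalizations in [VF]: their Section 2.2 has $\kappa=1$, while their calculations and the constants in their Theorem 3.1 have $\kappa=1+\gamma$.

**Output and loss (A3, A4).** With $s=\sigma(\tilde s)$ taken over the $n!$ response positions,

$$\mathbf p=\sum_x s_x\,e_{\phi(x)},\qquad \mathcal L(\theta)=1-\mathbb E\,\langle\mathbf p,e_{\phi(q)}\rangle .$$

**Gradient flow.** Training follows $\dot\theta=-\nabla\mathcal L(\theta)$. The loss is smooth with values in $[0,1]$, so $\int_0^t\|\dot\theta\|^2\le1$ and $\|\theta(t)-\theta(0)\|\le\sqrt t$. The flow therefore exists for all $t\ge0$ and is unique.

### 2.3 The population loss

Call $\theta$ *aligned* if $\mathbf w^h=\alpha_he_h+\delta_h\mathbf 1$ for every $h$. In that case put $g_h=\kappa\beta_h^2\rho(\alpha_h)$, which [VF] denote by $\gamma_h$.

**Lemma 2.1 (Closed-form loss).** *Assume A0–A4, and let $M_{h,i}=\kappa\beta_h^2\sigma(\mathbf w^h)_i$. Then*

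$$\mathcal L=\lambda\Big(1-\frac1Z\Big),\qquad Z=\sum_{\tau\in S_n}z_\tau,\qquad z_\tau=\exp\sum_{h=1}^k\big(M_{h,\tau(h)}-M_{h,h}\big).\tag{3}$$

*At aligned parameters, $z_\tau=\prod_{h\le k:\ \tau(h)\ne h}e^{-g_h}$, and*

$$-\frac{\partial\mathcal L}{\partial\alpha_h}=\beta_h^2\rho'(\alpha_h)\,\Xi_h,\qquad-\frac{\partial\mathcal L}{\partial\beta_h}=2\beta_h\rho(\alpha_h)\,\Xi_h,\qquad \Xi_h=\frac{\kappa\lambda}{Z^2}\sum_{\tau(h)\ne h}z_\tau .\tag{4}$$

Thus a key is penalized by a factor $e^{-g_h}$ for each offset $h\le k$ at which it differs from the query.

## 3 Technical Results

**The first jump.** The initialization $\mathcal I_1$ has $\beta_1=\epsilon>0$ and all other parameters zero.

**Theorem 3.1 ([VF]).** *Assume A0, A1, A3 and A4, with or without A2. Along the gradient flow from $\mathcal I_1$, only $\mathbf w^1$ and $\beta_1$ move, and the following hold for all $t\ge0$.*

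*(a) **Directional bias:** $\mathbf w^1(t)=\alpha_1(t)e_1+\delta_1(t)\mathbf 1$ for scalars $\alpha_1(t),\delta_1(t)$.*

*(b) **Sparse attention:** $\dot{\mathbf w}^1_1>0$, and $\dot{\mathbf w}^1_i<0$ for every $i\ne1$.*

*(c) **Closed-form ODE:***

$$\dot\alpha_1=\frac{\beta_1^2e^{\alpha_1}}{(e^{\alpha_1}+n-1)^2}\,\frac{n^2}{n-1}\,\Xi,\qquad \dot\beta_1=2\beta_1\frac{e^{\alpha_1}-1}{e^{\alpha_1}+n-1}\,\Xi,$$

$$\text{where}\qquad\Xi=\frac{\kappa\lambda\,e^{g_1}}{(n-2)!\,(e^{g_1}+n-1)^2},\qquad g_1=\kappa\beta_1^2\rho(\alpha_1).$$

*(d) **Conservation law:** $f(\alpha_1)-\beta_1^2/4$ is constant, where*

$$f(\alpha)=\frac{n-1}{n}F(\alpha)=2\,\frac{n-1}{n^2}(\sinh\alpha-\alpha)+\frac{n-1}{n}\big(e^{-\alpha}+\alpha-1\big).$$

With one active head, (3) is symmetric in the offsets $2,\dots,n$, which gives (a). On the resulting subspace $Z=(n-1)!\,(1+(n-1)e^{-g_1})$, and the other parts follow by differentiating this expression. See Appendix A.2.

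**The subsequent jumps.** Fix $2\le h\le k$, $\bar\alpha>0$ and $\bar\delta\in\mathbb R$. The initialization $\mathcal I_h$ has $\beta_i=c$ and $\mathbf w^i=\bar\alpha e_i+\bar\delta\mathbf 1$ for $i<h$. It has $\beta_h=\epsilon$, and all other parameters are zero.

**Proposition 3.2 ([VF]).** *Assume A0–A4 and put $m=n-h+1$. At $\mathcal I_h$, as $c\to\infty$:*

*(a) **Learned heads:** $\nabla_{\mathbf w^i}\mathcal L$ and $\partial_{\beta_i}\mathcal L$ are $O(e^{-c})$ for $i<h$.*

*(b) **Next head:** the attention tends to the uniform distribution on the $m!$ keys that match $q$ at offsets $1,\dots,h-1$, as at the start of a first jump on $m$ symbols. Moreover,*

$$\dot{\mathbf w}^h_j\longrightarrow\frac{\kappa\lambda\epsilon^2}{n\,m!}\Big(\mathbb 1\{j=h\}-\frac{\mathbb 1\{j\ge h\}}{m}\Big).$$

*This limit is positive for $j=h$, negative for $j>h$, and zero for $j<h$.*

The proof is in Appendix A.3. None of the theorems depends on this proposition.

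### 3.1 The full sequence of jumps

The $(\alpha,\beta)$ model of [VF] sets $\mathbf w^h=\alpha_he_h$ and runs gradient flow in the variables $(\alpha,\beta)$, under A0–A4. It starts from $\alpha(0)=0$ and $\beta(0)=\epsilon(c_1,\dots,c_k)$, where $c_1>\dots>c_k>0$ are fixed and $\epsilon\to0$.

**Theorem 3.3 ([VF]).** *For all $C_1,C_2>0$ there is $\eta>0$ with the following property. If $c_{i+1}/c_i\le\eta$ for all $i<k$, then there are times $0<T_1<\dots<T_k$, each $O(1/\epsilon)$, such that*

$$\beta_j(T_i)>C_1,\quad\alpha_j(T_i)>C_2\quad(j\le i),\qquad\qquad \beta_j(T_i),\ \alpha_j(T_i)=O(\epsilon)\quad(j>i).$$

**Sketch of proof.** The transposition $(h\ n)$ contributes $e^{-g_h}$ to the sum in (4), whatever the other heads are doing. Hence $\Xi_h$ stays between two positive constants until head $h$ itself is large. By the conservation law, $1/(c_h\epsilon+\alpha_h)$ then decreases at a speed between two positive constants. It starts at $1/(c_h\epsilon)$, which is therefore the order of the jump time. Each head is treated on its own, with no induction. Appendix B.1 gives the full proof.

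Keeping the exact value of $\Xi_h$ gives more.

**Theorem 3.4 (Jump times without separation).** *The conclusion of Theorem 3.3 holds for all $c_1>\dots>c_k>0$. For any fixed $A>0$, the time $T_i$ at which $\alpha_i$ reaches $A$ satisfies*

$$\epsilon T_i\longrightarrow t_i=\frac{\pi n}{2\sqrt2\,\kappa\lambda}\sum_{j=1}^i(n-j+1)^2\,(n-j-1)!\,\Big(\frac1{c_j}-\frac1{c_{j-1}}\Big),$$

*where $1/c_0=0$. With $t_0=0$ and $t_{k+1}=\infty$, the loss at time $u/\epsilon$ tends to $\lambda\big(1-1/(n-i)!\big)$ whenever $t_i<u<t_{i+1}$.*

[VF] observe in experiments that the order of the initial scales determines the order of learning. Theorem 3.4 proves this for the $(\alpha,\beta)$ model, however close the scales are. See Appendix B.2.

### 3.2 Limitations and conclusion

**Limitations.** We work in the same simplified models as [VF]. In particular, Theorems 3.3 and 3.4 build alignment into the parameterization. Lemma 2.1 uses the linearity of the loss in $\mathbf p$, so it does not apply to cross-entropy.

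**Conclusion.** On this task, training minimizes the explicit sum $Z$. The symmetry of $Z$ gives the directional bias. Each aligned head enters $Z$ only through $g_h$, which gives the conservation law. The transpositions in $Z$ bound the lengths of the plateaus, and the permutations that fix the learned offsets determine those lengths in the limit.

## References

E. Boix-Adsera, E. Littwin, E. Abbe, S. Bengio, and J. Susskind. Transformers learn through gradual rank increase. arXiv:2306.07042, 2023.

D. Kunin, G. L. Marchetti, F. Chen, D. Karkada, J. B. Simon, M. R. DeWeese, S. Ganguli, and N. Miolane. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025. arXiv:2506.06489.

S. Marcotte, R. Gribonval, and G. Peyré. Transformative or conservative? Conservation laws for ResNets and transformers. arXiv:2506.06194, 2025.

T. Musat, T. Pimentel, L. Noci, A. Stolfo, M. Sachan, and T. Hofmann. On the emergence of induction heads for in-context learning. arXiv:2511.01033, 2025.

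T. Musat, T. Pimentel, N. Zucchet, and T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.

A. Nguyen and G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.

C. Olsson, N. Elhage, N. Nanda, et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

[VF] A. Varre and N. Flammarion. Incremental learning in transformers for in-context associative recall. *NeurIPS*, 2026.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

## A Proofs of Main Results

### A.1 Proof of Lemma 2.1

Fix $q$. The scores (2) do not involve $\phi$, and $\phi(x)=\phi(q)$ has probability $1/|\mathcal R|$ when $x\ne q$. The loss averaged over $\phi$ is therefore

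$$1-s_q-\frac{1-s_q}{|\mathcal R|}=\lambda(1-s_q).$$

Label each key $x$ by the unique $\tau\in S_n$ with $x[\tau(h)]=q[h]$ for all $1\le h\le n$. This is a bijection that sends $q$ to the identity. The inner product in (2) equals $\kappa\,\sigma(\mathbf w^h)_{\tau(h)}-\gamma$, so $e^{\tilde s_x-\tilde s_q}=z_\tau$. Hence $s_q=1/Z$ for every $q$, which proves (3).

At aligned parameters, $\sigma(\mathbf w^h)_h-\sigma(\mathbf w^h)_i=\rho(\alpha_h)$ for all $i\ne h$. This gives the product formula for $z_\tau$. It follows that $-\partial\mathcal L/\partial g_h=\Xi_h/\kappa$, and (4) is the chain rule for $g_h=\kappa\beta_h^2\rho(\alpha_h)$. ∎

### A.2 Proof of Theorem 3.1

With or without A2, the $h$-th summand of (2) carries the factor $\beta_h^2$. Where $\beta_2=\dots=\beta_k=0$, the summands with $h\ge2$ thus vanish together with all their first derivatives. So the flow moves only $(\mathbf w^1,\beta_1)$ and sees only the first summand, which A2 does not affect. Lemma 2.1 therefore applies, with

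$$Z=(n-1)!\sum_{i=1}^n e^{M_{1,i}-M_{1,1}} .$$

**(a)** This expression is symmetric in $\mathbf w^1_2,\dots,\mathbf w^1_n$. Wherever these coordinates are equal, so are their velocities. They start equal, so by uniqueness they remain equal.

**(b)** By (a) the parameters are aligned, and $Z=(n-1)!\,(1+(n-1)e^{-g_1})$. The factor in (4) is

$$\Xi_1=\frac{\kappa\lambda\,(n-1)\,e^{-g_1}}{(n-1)!\,\big(1+(n-1)e^{-g_1}\big)^2}=\Xi>0 .$$

Adding a constant to all coordinates of $\mathbf w^1$ does not change the loss, so their velocities sum to zero. Since $\partial/\partial\mathbf w^1_1=\partial/\partial\alpha_1$ at fixed $\delta_1$, equation (4) gives

$$\dot{\mathbf w}^1_1=\beta_1^2\rho'(\alpha_1)\,\Xi,\qquad \dot{\mathbf w}^1_i=-\frac{\dot{\mathbf w}^1_1}{n-1}\quad(i\ne1),\qquad\dot\beta_1=2\beta_1\rho(\alpha_1)\,\Xi .$$

The last equation shows that $\beta_1(t)=\epsilon\exp\int_0^t2\rho(\alpha_1)\Xi>0$. The signs follow.

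**(c)** We have $\dot\alpha_1=\dot{\mathbf w}^1_1-\dot{\mathbf w}^1_2=\frac n{n-1}\beta_1^2\rho'(\alpha_1)\,\Xi$. Substituting $\rho$ and $\rho'$ gives the stated system.

**(d)** By (1), $f'=\frac{n-1}n\,\rho/\rho'$. Hence $\frac{d}{dt}f(\alpha_1)=\beta_1^2\rho(\alpha_1)\,\Xi=\frac d{dt}(\beta_1^2/4)$. ∎

### A.3 Proof of Proposition 3.2

At $\mathcal I_h$, the $m!$ permutations that fix $1,\dots,h-1$ have $z_\tau=1$. All others have $z_\tau\le e^{-g}$, where $g=\kappa\rho(\bar\alpha)c^2$. This gives the limit of the attention. By (3),

$$G_{i,j}:=-\frac{\partial\mathcal L}{\partial M_{i,j}}=\frac{\lambda}{Z^2}\sum_\tau z_\tau\big(\mathbb 1\{j=i\}-\mathbb 1\{\tau(i)=j\}\big).$$

These derivatives are the population covariances that appear in [VF].

For $i<h$, permutations that fix $i$ contribute zero, so $G_{i,j}=O(e^{-g})$. The derivatives of $M_{i,j}$ in the parameters are $O(c^2)$, and $c^2e^{-g}=O(e^{-c})$. This proves (a).

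For $i=h$, we get $G_{h,j}\to\frac\lambda{m!}\big(\mathbb 1\{j=h\}-\mathbb 1\{j\ge h\}/m\big)$. The Jacobian of $\sigma$ at $0$ is $\mathrm I/n-\mathbf 1\mathbf 1^\top/n^2$, and $\sum_jG_{h,j}=0$. Hence $\dot{\mathbf w}^h_j=\kappa\epsilon^2G_{h,j}/n$, which proves (b). ∎

## B The $(\alpha,\beta)$ System

### B.1 Proof of Theorem 3.3

The velocities $\dot\alpha_h$ and $\dot\beta_h$ are given by (4). As in Appendix A.2, $\beta_h$ stays positive and $\alpha_h$ increases strictly. By (1), $\frac d{dt}F(\alpha_h)=\frac d{dt}(\beta_h^2/4)$. Thus

$$\beta_h^2=c_h^2\epsilon^2+4F(\alpha_h),\qquad \dot\alpha_h=\big(c_h^2\epsilon^2+4F(\alpha_h)\big)\,\rho'(\alpha_h)\,\Xi_h .\tag{5}$$

All $g_h$ are nonnegative, so $1\le Z\le n!$. Offset $n$ has no head, so the transposition $(h\ n)$ has weight $z_\tau=e^{-g_h}$. Therefore

$$\frac{\kappa\lambda}{(n!)^2}\,e^{-g_h}\le\Xi_h\le\kappa\lambda .\tag{6}$$

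**One head.** Fix $A>0$ and let $\epsilon<A/c_1$. Let $T_h\in(0,\infty]$ be the time at which $\alpha_h$ reaches $A$, and put $r_h=c_h\epsilon+\alpha_h$.

Before $T_h$ we have $g_h\le\kappa(A^2+4F(A))$, so (6) keeps $\Xi_h$ between two positive constants. The same holds for $\rho'(\alpha)$ and $F(\alpha)/\alpha^2$ on $(0,A]$, because they are continuous and positive, with limits $1/n$ and $1/2$ at zero. By (5), there are constants $0<a<b$, depending only on $n,\kappa,\lambda,A$, such that $ar_h^2\le\dot r_h\le br_h^2$. Equivalently,

$$a\le-\frac{d}{dt}\,\frac1{r_h}\le b\qquad\text{for }0\le t<T_h .\tag{7}$$

The quantity $1/r_h$ starts at $1/(c_h\epsilon)$ and stays positive. It has lost half its value when $\alpha_h$ reaches $c_h\epsilon<A$. Hence

$$T_h\le\frac1{a\,c_h\epsilon},\qquad\text{and}\qquad\alpha_h(t)\le c_h\epsilon\quad\text{for }t\le\frac1{2b\,c_h\epsilon}.\tag{8}$$

**Ordering.** Since $F$ increases to infinity on $[0,\infty)$, we can choose $A>C_2$ with $4F(A)>C_1^2$. Take $\eta=a/(2b)$.

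For $j>i$ we have $c_j\le\eta c_i$, so $T_i\le1/(ac_i\epsilon)\le1/(2bc_j\epsilon)$. By (8), $\alpha_j(T_i)\le c_j\epsilon<A$. Thus $T_i<T_j$, and (5) gives $\beta_j(T_i)=O(\epsilon)$.

For $j\le i$, monotonicity gives $\alpha_j(T_i)\ge A>C_2$, and (5) gives $\beta_j(T_i)>C_1$. ∎

### B.2 Proof of Theorem 3.4

Equations (5)–(8) hold for every $A>0$ and do not use separation. By (8), each $\epsilon T_h$ is bounded. Take any sequence $\epsilon\to0$ along which they all converge, and call the limits $t_h$. To prove convergence, it suffices to show that these limits have the stated values.

**The signal needed for a jump.** Separate variables in (5) and substitute $\alpha_h=\epsilon y$:

$$\epsilon\int_0^{T_h}\Xi_h\,dt=\int_0^{A/\epsilon}\frac{dy}{\big(c_h^2+4F(\epsilon y)/\epsilon^2\big)\rho'(\epsilon y)}\longrightarrow\int_0^\infty\frac{n\,dy}{c_h^2+2y^2}=\frac{\pi n}{2\sqrt2\,c_h}.\tag{9}$$

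Dominated convergence applies because the integrand is at most a constant times $(c_h+y)^{-2}$.

**The signal on a plateau.** By (7), $\alpha_j$ passes between any two fixed positive levels in time $O(1)$. The limit $t_j$ is therefore the same for every level. Consequently, at time $u/\epsilon$, both $\alpha_j$ and $g_j$ tend to $0$ if $u<t_j$, and to $\infty$ if $u>t_j$.

Let $u\notin\{t_1,\dots,t_k\}$ and $m(u)=n-\#\{j:t_j<u\}$. At time $u/\epsilon$, the weight $z_\tau$ tends to $1$ if $\tau$ fixes every $j$ with $t_j<u$, and to $0$ otherwise. Writing $m=m(u)$, we obtain

$$Z\to m!,\qquad\Xi_h\to\xi(u):=\kappa\lambda\,\frac{m!-(m-1)!}{(m!)^2}\quad\text{for every $h$ with }t_h>u .\tag{10}$$

**The jump times.** By (6), bounded convergence applies to the left side of (9) in the variable $u=\epsilon t$. It gives

$$\int_0^{t_h}\xi(u)\,du=\frac{\pi n}{2\sqrt2\,c_h}.$$

The function $\xi\ge0$ is the same for all heads, and the right side is positive and strictly increasing in $h$. Hence $0<t_1<\dots<t_k$. On $(t_{j-1},t_j)$ we then have $m=n-j+1$ and $\xi=\kappa\lambda/(m^2(m-2)!)$. Subtracting consecutive equations gives the formula for $t_i$. The limit of the loss follows from (3) and (10).

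**The later heads.** Choose $A$ as in the ordering step of Appendix B.1. For small $\epsilon$ we have $T_1<\dots<T_k$, so the heads $j\le i$ exceed their thresholds at $T_i$. For $j>i$, integrating (7) over $[T_i,T_j]$ gives

$$\frac1{r_j(T_i)}\ge a\,(T_j-T_i)=\frac{a\,(t_j-t_i)+o(1)}{\epsilon}.$$

Thus $\alpha_j(T_i)=O(\epsilon)$, and $\beta_j(T_i)=O(\epsilon)$ by (5). ∎
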